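# Sequential Co-clustering: Hard to Finish, Easy to Approximate in Parallel

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Information-theoretic clustering is optimized either in batches, as in information-theoretic co-clustering (IT-CC), or one point at a time, as in sequential co-clustering (SCC). SCC has fewer local optima, and it has been conjectured to converge faster as well. We show that a complexity gap separates the two methods in the opposite direction. On a table of $N$ counts, IT-CC clusters the rows in time polynomial in $N$, and so does sequential k-means. In contrast, finding any local optimum of SCC is PLS-hard, already for two clusters and a 0/1 table. The reduction runs in polynomial time with advice, or in quasi-polynomial time without it. Unconditionally, there are count tables on which SCC needs exponentially many moves from almost half of all initial clusterings, in whatever order it visits the points. The hardness is confined to small gains. On every table, a mini-batch version of SCC brings the expected total gain of the remaining moves below $\varepsilon$ in $O(\varepsilon^{-2}k\log k\log N)$ parallel rounds, where $k$ is the number of clusters.

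**Keywords:** Information-theoretic clustering, local search, PLS, parallel data mining

## 1. INTRODUCTION

Much of the data that gets clustered consists of small counts: a word occurs in a document, or a customer rates a movie. A practitioner who runs local search on such data expects it to finish, because the known bad examples for clustering heuristics use exponentially large numbers. The same practitioner expects a greedy method to be hard to parallelize, because each move depends on the previous one. For the mutual information objective, both expectations need revising:

- **Small counts do not make local search easy.** The logarithms in the objective can stand in for exponentially large weights. A 0/1 table is enough to encode any local search problem in the class PLS.

- **Sequential moves can be made in parallel.** If a small total gain may be left uncollected, the number of synchronization rounds is logarithmic in the size of the data.

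Our starting point is the work of Bekkerman and Scholz [2]. They prove that the local optima of SCC form a strict subset of those of IT-CC [7], and conjecture that SCC converges both faster and to a better solution. They also parallelize SCC by data weaving, which yields their DataLoom algorithm. We ask what it costs to reach the smaller set of optima, sequentially or in parallel.

Section 2 fixes the notation. In Section 3, we compare the methods and state the main result, Theorem 3.2. We prove it in Section 4. In Section 5, we analyze a parallel algorithm for any number of modalities.

## 2. INFORMATION-THEORETIC CLUSTERING

A *count table* is a matrix $A(x,y)$ of nonnegative integers, with row sums $\ell_x$ and total $N$. It defines the distribution $p=A/N$. We take $N$, the number of observations, as the input size.

A clustering $\tilde X$ assigns each row to one of $k\ge2$ clusters. Write $A(c,y)$ for the count of column $y$ in cluster $c$, and $A(c)=\sum_yA(c,y)$ for the *mass* of $c$. With $f(s)=s\ln s$ and $f(0)=0$, the quantity $N\cdot I(\tilde X;Y)$ differs by a constant from

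$$F=\sum_{c,y}f(A(c,y))-\sum_cf(A(c)).\tag{1}$$

Let $\varphi_d(s)=f(s+d)-f(s)=\int_0^d(1+\ln(s+u))\,du$. For an integer $d\ge1$, this function of $s\ge0$ is nonnegative, increasing, concave, and at most $d(1+\ln(s+d))$. Moving row $x$ from cluster $a$ to another cluster $b$ changes $F$ by the *gain*

$$\sum_y\Big[\varphi_{A(x,y)}\big(A(b,y)\big)-\varphi_{A(x,y)}\big(A(a,y)-A(x,y)\big)\Big]-\varphi_{\ell_x}\big(A(b)\big)+\varphi_{\ell_x}\big(A(a)-\ell_x\big).\tag{2}$$

The sequential Information Bottleneck [18] makes moves of positive gain until none is left. SCC applies this procedure to each modality in turn, and DataLoom applies it within pairs of clusters. An *SCC optimum* is a clustering with no move of positive gain. IT-CC instead sends all rows at once to their nearest centroids $q_c=A(c,\cdot)/A(c)$ in KL divergence, and then recomputes the centroids.

The *residual* of a clustering is the sum, over all points, of the largest increase in mutual information obtainable by moving that point alone. A point with no improving move contributes zero. Thus the SCC optima are the clusterings of residual zero.

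Until Section 5, only the rows are clustered. This is the task of one SCC iteration. It is also co-clustering with each column in a cluster of its own, as in [2, Proposition 3.2], since no column move can then increase the objective.

## 3. BATCH AND SEQUENTIAL CLUSTERING

### 3.1 Goals and Related Work

PLS [8] is the class of local search problems whose objectives and neighborhoods can be evaluated in polynomial time. We use two theorems of Schäffer and Yannakakis [16]. Finding a cut that no single-vertex move increases is PLS-complete for graphs with integer weights written in binary. For unweighted graphs, it is P-complete.

The Euclidean analogue of SCC is Hartigan's method, whose advantages over batch k-means are studied in [19, 10]. The closest result to ours is by Manthey et al. [11]. They prove that Hartigan's method is PLS-complete for every $k\ge2$, and exponentially slow from certain initial clusterings. Their instances need exponentially large or precise numbers, as Proposition 3.1 confirms. Our goal is hardness on tables that contain only zeros and ones.

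Hardness without large numbers has been studied for other objectives. Kraiczy and Elkind [9] use cancellation among harmonic numbers to obtain superpolynomially long local searches in approval voting, and reductions from local max-cut in that setting appear in [20]. Deligkas et al. [6] prove CLS-completeness for continuous quadratic programs with unary coefficients. Our objective calls for cancellation among logarithms of integers, which we obtain from polynomials with a high-order zero at 1 [3, 4].

On the parallel side, Raff and Slawinski [15] batch Hartigan's method by certifying which decisions are independent of the order. Pfeffer et al. [14] apply its moves simultaneously to random mini-batches, and evaluate this heuristic experimentally. Section 5 proves a guarantee for the information-theoretic analogue of their heuristic. Earlier analyses in this spirit concern convex coordinate descent [5] and mini-batch k-means [17].

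### 3.2 IT-CC and Sequential k-means

The following elementary bounds serve as a baseline. We assume that IT-CC breaks ties in favor of the current cluster and drops empty clusters.

**PROPOSITION 3.1.** *On any count table, IT-CC stops within $N^4\ln k+2$ iterations. Hartigan's method, applied to the nonzero rows, stops within $N^6$ moves.*

PROOF. Let primes denote values after an IT-CC iteration. The information loss is $\sum_xp(x)D_{KL}(p(Y|x)\|q_{c(x)})$, where $c(x)$ is the cluster of $x$. Reassignment does not increase this sum. Recomputing the centroids decreases it by

$$\sum_c\frac{A'(c)}{N}D_{KL}(q'_c\|q_c).$$

If $q'_c\ne q_c$ for a surviving cluster, some coordinate differs by at least $1/(A(c)A'(c))$. By Pinsker's inequality, the decrease is then at least $2/N^4$. If no surviving centroid changes, the next iteration moves nothing. The first claim follows from $0\le I(\tilde X;Y)\le\ln k$.

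A Hartigan move of a vector $x$ between clusters with sizes $a,b$ and sums $S_a,S_b$ decreases the k-means cost by

$$\frac{\|ax-S_a\|^2}{a(a-1)}-\frac{\|bx-S_b\|^2}{b(b+1)},$$

where $0/0$ is read as 0. If positive, this is at least $N^{-4}$. The initial cost is at most $N^2$. □

### 3.3 Sequential Co-clustering

Neither sequential moves nor the information-theoretic objective is costly by itself. Their combination is.

**THEOREM 3.2.**

*(a) Fix $k\ge2$. Finding an SCC optimum of a 0/1 table is in PLS. Every PLS problem reduces to it in polynomial time with polynomial advice. Every PLS problem also reduces to it deterministically in time $\exp(O(\log^4s))$, where $s$ is the input size.*

*(b) Let $k=2$. There are a constant $c>0$ and an infinite family of count tables with the following property. With probability at least $1/2-o(1)$ over a uniformly random initial clustering, every sequence of improving moves that reaches an SCC optimum has length at least $2^{N^c}$. On an infinite family of 0/1 tables, the same length bound holds from some initial clustering.*

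*(c) Let $k=2$. Finding a clustering of a 0/1 table with residual at most $N^{-3}$ is P-hard under NC reductions.*

By (a), a polynomial-time method for finding SCC optima would give every PLS problem both polynomial-size circuits and a quasi-polynomial algorithm. Part (b) needs no complexity assumption. It covers SCC and DataLoom with their usual initialization, and shows that the speed half of the conjecture in [2] fails in the worst case.

## 4. THE REDUCTION

### 4.1 Weights from Logarithms

Consider a column that occurs in two rows $i$ and $j$, and in exactly $t\ge1$ further rows of each of two clusters. When $i$ and $j$ are together, it contributes more to (1) than when they are apart. The difference is

$$\omega(t)=f(t+2)-2f(t+1)+f(t)=\int_0^1\!\!\int_0^1\frac{du\,dv}{t+u+v}=\int_0^1z^{t-1}h(z)\,dz,\tag{3}$$

where $h(z)=\big(\int_0^1z^u\,du\big)^2$ satisfies $z^2\le h(z)\le1$.

We show that small integer combinations of the numbers $\omega(t)$ approximate every number in $[0,1]$ with exponential accuracy. Call $P\in\mathbb Z[z]$ an *$(r,D,H)$-polynomial* if it has a zero of order at least $r$ at 1, has degree at most $D$, satisfies $P(0)\ne0$, and has coefficients whose absolute values sum to at most $H$.

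The next proposition collects known bounds. Part (i) is the classical pigeonhole argument (see [4]). The bound in (ii) is due to Belov and Konyagin [3], and the passage from cosine sums to products follows Odlyzko [13]. We give a proof because we also need the degree and the running time.

**PROPOSITION 4.1.** *For all large $r$: (i) an $(r,r^3,r^3)$-polynomial exists; (ii) an $(r,r^3,H)$-polynomial with $H=\exp(O(\log^4r))$ can be computed in time $\exp(O(\log^4r))$.*

PROOF. (i) Map each subset of $\{0,\dots,r^3-1\}$ to its power sums with exponents $0,\dots,r-1$. There are at most $(r^{3r}+1)^r<2^{r^3}$ images, so two subsets collide. Subtract their generating polynomials and divide by the largest possible power of $z$.

(ii) Let $q=r+1$. We have

$$\sum_{i=1}^q\frac{\sin(2i-1)\vartheta}{2i-1}=\int_0^\vartheta\frac{\sin2qu}{2\sin u}\,du.$$

On $[0,\pi/2]$, the lobes of the integrand alternate in sign and decrease in area. On the interval $\mathcal I=[\pi/(2q),\pi/2]$, the sum is therefore at least its value at $\pi/q$. That value tends to $\frac12\int_0^{2\pi}\frac{\sin v}{v}dv>\frac12$.

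Draw $\nu\in\{1,3,\dots,2q-1\}$ with probability $1/(\nu Z)$, where $Z=O(\log r)$ is the normalizer. Then $\mathbb E\sin\nu\vartheta\ge1/(2Z)$ on $\mathcal I$. An average of such sines is $2q$-Lipschitz. Apply Hoeffding's inequality on a grid of spacing $1/(16qZ)$. It shows that some list of $\Theta(\log^3r)$ draws has average at least $1/(8Z)$ throughout $\mathcal I$, and hence sum at least 1.

Append $2q-1$ to this list, and call the result $\nu_1,\dots,\nu_s$. Then $\sum_j\sin\nu_j\vartheta\ge0$ on $\mathcal I$. The same holds on $[0,\pi/(2q)]$, where every term is nonnegative.

Let $E$ be the multiset union of the sets $\{1,\dots,(\nu_j-1)/2\}$, so that $r\le|E|\le sr$. The identity $\sin\nu\vartheta/\sin\vartheta=1+2\sum_{a=1}^{(\nu-1)/2}\cos2a\vartheta$ gives

$$\sum_{a\in E}\cos a\psi\ge-s/2\quad\text{for all real }\psi.$$

Put $P(z)=\prod_{a\in E}(1-z^a)$ and $\xi=1-1/|E|$. Since $|1-\xi e^{i\psi}|^2\ge\xi|1-e^{i\psi}|^2$,

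$$\ln|P(e^{i\psi})|\le\frac{|E|}2\ln\frac1\xi-\sum_{j\ge1}\frac{\xi^j}{j}\sum_{a\in E}\cos ja\psi\le1+\frac s2\ln|E|=O(\log^4r).$$

Each coefficient is at most the maximum modulus, and the degree is at most $sr^2\le r^3$. To compute such a polynomial, try all lists of length $s$ that end in $2q-1$. There are at most $q^s$ of them. Keep the product with the smallest sum of absolute coefficients. □

A high-order zero gives one very small combination of the $\omega(t)$. We need nonzero combinations at all intermediate scales as well. Squaring the polynomial provides them, because it makes the combinations log-convex.

**PROPOSITION 4.2.** *Given an $(r,D,H)$-polynomial, let $M=10D+1$ and $C=512H^8$. For every $a\in[0,1]$, there are integers $c_t\in[-C,C]$ such that*

$$\Big|a-\sum_{t=1}^Mc_t\,\omega(t)\Big|\le2H^216^{-r}.$$

*They can be computed from an approximation of $a$ in time polynomial in $D$ and $\log H$.*

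PROOF. Write $P^2=\sum_ie_iz^i$, so that $\sum_i|e_i|\le H^2$. By (3),

$$g_j:=\sum_ie_i\,\omega(i+j+1)=\int_0^1z^jP(z)^2h(z)\,dz.$$

These numbers are positive and decreasing. By Cauchy–Schwarz, $g_j^2\le g_{j-1}g_{j+1}$, so every ratio $g_j/g_{j+1}$ is at most $g_0/g_1$.

Clearly $g_0\le H^2$. On $[0,1/(2H)]$ we have $|P(z)|\ge1-Hz\ge1/2$, and so

$$g_1\ge\frac14\int_0^{1/(2H)}z^3\,dz=\frac1{256H^4}.$$

Hence $1/g_0$ and all consecutive ratios are at most $256H^6$.

Taylor's theorem at 1 gives $|P(z)|\le HD^r(1-z)^r/r!$ on $[0,1]$. Also, $\int_0^1z^j(1-z)^{2r}dz\le(2r)!/j^{2r}$. It follows that $g_j\le H^2(2D/j)^{2r}$, and in particular $g_{8D}\le H^216^{-r}$.

Expand $a$ greedily in $g_0,\dots,g_{8D}$. Each digit is at most $256H^6$, and the remainder is below $g_{8D}$. Collecting the coefficients of each $\omega(t)$ gives $t\le M$ and $|c_t|\le256H^8$.

Finally, $g_{8D}\ge(256H^6)^{-8D-1}$. We can therefore run the expansion on rational approximations with $O(D\log(2H))$ bits, which at worst doubles the bounds on the digits and the error. □

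### 4.2 The Table

Let $Q(\sigma)=\sum_{i<j}w_{ij}\sigma_i\sigma_j$ be a form in *spins* $\sigma_i=\pm1$, with integer weights. Maximum cut is the case $w_{ij}\le0$. As in standard reductions from cuts to bisections, give each spin a *twin* $\sigma_{i'}$, and put

$$Q^*=2Q-\sum_i\sigma_i\sigma_{i'}.$$

Let $n$ be the number of spins, twins included. Let $w^*_{ij}$ be the weights of $Q^*$, and $W=\sum_{i<j}|w^*_{ij}|$. Every flip changes $Q^*$ by an integer that is 2 modulo 4 and at most $2W$ in absolute value.

The table has one row of sum $L$ for each spin. It also has $M$ pairs $(u_t,u'_t)$ of *anchor* rows, each of sum $\Lambda$. Thus $N=nL+2M\Lambda$. We label the two clusters $+1$ and $-1$.

**Parameters.** Take $r=2\lceil\log_2nW\rceil+r_0$, for a large absolute constant $r_0$. Take either polynomial from Proposition 4.1, with $M$ and $C$ as in Proposition 4.2. Set $L=1000nCM^4$.

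If the cluster masses differ by $z$, the mass term $-\sum_cf(A(c))$ of (1) equals

$$\Phi(z)=-f\Big(\frac{N+z}2\Big)-f\Big(\frac{N-z}2\Big)=\Phi(0)-\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)N^{2j-1}}.\tag{4}$$

In particular,

$$\Phi(z')-\Phi(z)\ge\frac{z^2-z'^2}{2N}\quad\text{whenever }|z'|\le|z|.\tag{5}$$

Put $\beta=\Phi(0)-\Phi(2L)$ and $\beta_0=C\sum_{t\le M}\omega(t)$, so that $1\le\beta_0\le CM$. We choose $\Lambda$ among the integers $\Lambda\ge100nLM^2$. In this range, $N\le3M\Lambda$ and $2L^2/N\le\beta\le4L^2/N$.

At the smallest such $\Lambda$, we have $\beta\ge L/(150nM^3)>\beta_0+1$. As $\Lambda$ grows, $\beta$ decreases to zero in steps of at most $2M(2L/N)^2<1/8$. A binary search therefore finds $\Lambda$ with

$$\tfrac14\le\beta-\beta_0\le\tfrac34.$$

Define $\kappa=\Lambda^2/N$, $\delta=nL/\Lambda$ and $\rho=1/(4WN)$. Our choices give

$$N\le4L^2,\qquad\kappa\ge30nLM,\qquad\delta\le10^{-4},\qquad2H^216^{-r}\le\rho/n^2.\tag{6}$$

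The last inequality holds for large $r_0$, because $H=2^{o(r)}$, $N\le n^22^{o(r)}$ and $4^r\ge(nW)^4$.

**Columns.** All entries are 0 or 1, so we describe a column by the rows in which it occurs.

- **Coupling columns.** For each pair of spin rows $i,j$, apply Proposition 4.2 to $\beta-\beta_0+2\rho w^*_{ij}\in[0,1]$, and add $C$ to every coefficient. This gives integers $c_{ijt}\in[0,2C]$ with
$$\Big|\sum_tc_{ijt}\,\omega(t)-\beta-2\rho w^*_{ij}\Big|\le\rho/n^2.\tag{7}$$
Create $c_{ijt}$ columns that occur in the rows $i,j,u_1,u'_1,\dots,u_t,u'_t$.

- **Locking columns.** For every two anchors from different pairs, create $K=\lfloor0.9\kappa\rfloor$ columns that occur in just these two rows.

- **Private columns.** Bring each row up to its prescribed sum with columns that occur in that row only. They contribute zero to the first sum in (1).

The padding is possible. A spin row has at most $2CMn\le L$ coupling columns, so there are at most $nL$ of them in total. An anchor has at most $nL+2MK\le nL+0.9\Lambda\le\Lambda$ coupling and locking columns.

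Call a clustering *anchored* if it separates $u_t$ from $u'_t$ for every $t$.

**PROPOSITION 4.3.** *A clustering that is not anchored has a move of gain greater than 1. In an anchored clustering, moving any nonempty set of anchors from one cluster to the other decreases $F$.*

PROOF. Let $\tau_t,\tau'_t$ be the labels of the anchors, and let $\mu$ be their sum, which is even. Up to a constant, the locking columns contribute

$$\theta\Big(\frac{\mu^2}2-\sum_t\tau_t\tau'_t\Big),\qquad\theta=K\ln2\in[0.62\kappa,\,0.63\kappa].$$

The mass difference is $z=\Lambda\mu+z_0$, with $|z_0|\le\delta\Lambda$. Moving one anchor changes the contribution of a coupling column by at most $1+\ln(2M+2)\le M$. By (6), the total change from coupling columns is at most $\kappa/30$ in absolute value.

Suppose the clustering is not anchored. By symmetry, assume $\mu\ge0$. Then some pair has both labels positive. Move one of its members, which changes the locking term by $\theta(4-2\mu)$.

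If $\mu\ge2$, then (5) and $\theta\le\kappa$ show that the gain is at least

$$\theta(4-2\mu)+2\kappa(\mu-1-\delta)-\kappa/30\ \ge\ 2\kappa(1-\delta)-\kappa/30>1.$$

If $\mu=0$, the new mass difference is at most $2.001\Lambda\le N/10$ in absolute value. By (4), $\Phi$ falls by at most $2.1\kappa$. The gain is at least $4\theta-2.1\kappa-\kappa/30>\kappa/3>1$.

Now suppose the clustering is anchored, and move $j\ge1$ anchors out of one cluster. By (5), $F$ changes by at most

$$2\theta j(j-1)-2\kappa j(j-\delta)+j\kappa/30<0.\qquad\square$$

The mass term still penalizes unbalanced spins, and this penalty could swamp the tiny weights $\rho w^*_{ij}$. The value of $\beta$ was chosen to cancel it exactly at three values of the imbalance $m=\sum_{i=1}^n\sigma_i$. The twins make three values sufficient.

**PROPOSITION 4.4.** *(i) If no move has gain at least $\rho$, the original spins form a local maximum of $Q$. (ii) An improving sequence that starts at an anchored clustering with imbalance $m_0$ moves no anchor. After its first $|m_0|/2$ moves, each of its moves increases $Q^*$.*

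PROOF. In an anchored clustering, a coupling column with indices $i,j,t$ contributes a constant plus $\omega(t)\sigma_i\sigma_j/2$. By (7) and $\sum_{i<j}\sigma_i\sigma_j=(m^2-n)/2$,

$$F=\text{const}+\Psi(m)+\rho Q^*+\text{err},\qquad|\text{err}|\le\rho/4,\tag{8}$$

where

$$\Psi(m)=\Phi(Lm)-\Phi(0)+\frac{\beta m^2}4=-\sum_{j\ge2}\frac{L^{2j}\,m^2\,(m^{2j-2}-4^{j-1})}{2j(2j-1)N^{2j-1}}.$$

The imbalance is even, $\Psi$ is an even function, and $\Psi(0)=\Psi(\pm2)=0$. For $m\ge2$, every summand increases with $m$. The term $j=2$ and (6) then give

$$\Psi(m)-\Psi(m+2)\ge\frac{16L^4}{N^3}\ge\frac1N>\rho\Big(2W+\frac12\Big).\tag{9}$$

(i) By Proposition 4.3, the clustering is anchored. If $m>0$, some spin and its twin are both positive. Flipping the twin increases $Q^*$ by 2 and does not decrease $\Psi$. By (8), it gains at least $3\rho/2$, a contradiction. The case $m<0$ is symmetric, so $m=0$, and no single flip changes $\Psi$. A flip that increased $Q$ would increase $Q^*$ by at least $4-2=2$, giving the same contradiction.

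(ii) Anchors stay in place by Proposition 4.3. The right side of (9) bounds the change of $\rho Q^*+\text{err}$ in one flip. So while $|m|\ge4$, every improving move reduces $|m|$ by 2. Once $|m|\le2$, no improving move leaves this range. Within the range, each gain is within $\rho/2$ of $\rho$ times the change in $Q^*$. That change is at least 2 in absolute value, so it has the sign of the gain. □

### 4.3 Hardness

PROOF OF THEOREM 3.2(a). The number $e^F$ is a ratio of integers that are at most $N^N$. Hence $\lfloor N^{2N}e^F\rfloor$ is a polynomial-time computable integer objective that orders clusterings as $F$ does. This gives membership in PLS.

For $k=2$, Proposition 4.4(i) reduces local max-cut to finding an SCC optimum. On an input of size $s$, we have $r=O(s)$. Given $P$, the table is built in time polynomial in $s$, $D$ and $H$. The polynomials of Proposition 4.1(i) depend only on $r$, so they can be supplied as advice. Those of Proposition 4.1(ii) give the deterministic reduction.

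For $k>2$, add $k-2$ *heavy* rows, each with $3N^2$ private columns, where $N$ still denotes the original total. Some cluster contains no heavy row, and so has mass at most $N$. If two heavy rows share a cluster, (2) shows that moving one of them to that light cluster has positive gain. If an original row $x$ shares a cluster with a heavy row, moving $x$ there gains at least

$$\ell_x\ln(3N)-\ell_x(1+\ln N)>0.$$

At an SCC optimum, each heavy row is therefore alone. The other two clusters form an SCC optimum of the original table. □

PROOF OF THEOREM 3.2(c). For unweighted max-cut, $4W\le n^2<N$, so $\rho>N^{-2}$. If the residual is at most $N^{-3}$, every gain is at most $N^{-2}$, and Proposition 4.4(i) applies.

Here $r=O(\log n)$. Proposition 4.1(ii) examines $n^{o(1)}$ lists, which can be done in parallel with polylogarithmic time per list. The number $\Lambda$, and the coefficients for each pair $i,j$, also take polylogarithmic time. The table can then be written out in NC. □

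### 4.4 Random Initialization

For part (b), we need a form $Q$ that is slow from a noticeable fraction of all starting points. We adapt the counter of Michel and Scott [12], which is slow from one prescribed start. The new ingredient is a gate that closes each level into a ring. A well-initialized level then keeps working whatever the other levels do.

Level 0 is a single spin, denoted both $a^0_0$ and $a^0_4$. Each level $i=1,\dots,B$ is a path of spins

$$a^i_0,\ b^i_0,\ a^i_1,\ b^i_1,\ a^i_2,\ b^i_2,\ a^i_3,\ b^i_3,\ a^i_4.$$

There are two further spins $s$ and $s'$. With $U_i=5\cdot6^i$ and $(\eta_1,\eta_2,\eta_3)=(1,-1,1)$, the weights are as follows.

| Pair | Weight |
|---|---|
| $a^i_jb^i_j$ and $b^i_ja^i_{j+1}$, for $0\le j\le3$ | $(4-j)U_i$ |
| $b^i_0a^i_4$ | $-U_i/5$ |
| $a^i_ja^{i-1}_0$, for $1\le j\le3$ | $5\eta_jU_{i-1}$ |
| $b^i_ja^{i-1}_4$, for $1\le j\le3$ | $\eta_jU_{i-1}/5$ |
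| $s\,a^B_0$ | $5U_B$ |
| $s\,s'$ | $6U_B$ |

The *target* of a spin is the sign of the weighted sum of its neighbors. Comparing weights shows that this sum is never zero, and that the targets are:

- $s'$ for $s$, and $s$ for both $s'$ and $a^B_0$;
- $\operatorname{maj}(a^i_1,-a^i_2,a^i_3)$ for $a^{i-1}_0$;
- $b^i_j$ for $a^i_{j+1}$;
- $\operatorname{maj}(a^i_j,a^i_{j+1},t_j)$ for $b^i_j$, where $t_0=-a^i_4$ and $t_j=\eta_ja^{i-1}_4$ for $j\ge1$.

A flip increases $Q$ if it moves a spin to its target, and decreases $Q$ otherwise. We omit the superscript $i$ when the level is clear.

**PROPOSITION 4.5.** *For large $B$, a uniformly random start has the following property with probability at least $1/B$. Every improving sequence from it to a local maximum has length $2^{\Omega(B/\log B)}$.*

PROOF. *At a local maximum, all spins are equal.* There $a_{j+1}=b_j$, so $a_{j+1}\ne a_j$ requires $t_j=-a_j$. Suppose inductively that level $i-1$ is constant. Its value is $v=\operatorname{maj}(a_1,-a_2,a_3)$.

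If $a_2\ne a_1$, then $t_1=v=a_1$, which is impossible. So $a_2=a_1$ and $v=a_3$. If $a_3\ne a_2$, then $t_2=-v=a_2$, again impossible. Next, $t_3=a_3$ gives $a_4=a_3$. Finally, $a_1\ne a_0$ would give $t_0=-a_4=a_0$. Thus level $i$ is constant with value $v$. At the top, $a^B_0=s=s'$.

Now fix an improving sequence that ends at a local maximum, and let $T_i$ be the number of flips of $a^i_4$. The eight spins $b_0,a_1,\dots,b_3,a_4$ of a level form its *ring*. Call a ring edge *violated* if its term in $Q$ is negative. Exactly one ring edge has negative weight, so the number of violated edges is odd and at most 7.

By the list of targets, a ring spin can flip only when it touches a violated ring edge. The number of violated edges therefore never grows. At most three flips in each ring are *exceptional*, meaning that both adjacent ring edges are violated.

*Every level satisfies $T_{i-1}\ge T_i-8$.* The spin $b_3$ flips between any two flips of $a_4$, hence at least $T_i-1$ times. A nonexceptional flip sets $b_3$ to the current value of $a^{i-1}_4$. At least $T_i-2-6$ pairs of consecutive flips of $b_3$ contain no exceptional flip. The spin $a^{i-1}_4$ must change between the two flips of each such pair.

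Call a level *idle* if its eight ring spins are initially equal.

*An idle level satisfies $T_{i-1}\ge3T_i-1$.* Its ring always has exactly one violated edge, initially $a_4b_0$. The violation can cross a spin $a_j$ only in the forward direction. So $a_1,a_2,a_3,a_4$ flip in cyclic order. In each lap they take a common value $v$, which alternates from lap to lap.

Between the flips of $a_j$ and $a_{j+1}$, the spin $b_j$ must flip to $v$ while $a_{j+1}=-v$. This requires $t_j=v$. During the lap, $a^{i-1}_4$ therefore takes the values $v,-v,v$ in this order. Over $T_i$ laps it takes $3T_i$ alternating values, which proves the claim.

Let $G=\lceil128\ln(2B)\rceil$ and $J=\lceil\log_2(32G)\rceil$. Call a start *good* if:

1. $s=s'\ne a^B_4$;
2. the top $J$ levels are idle;
3. among levels $1,\dots,B-J$, every $G$ consecutive ones include an idle level.

Levels are idle independently with probability $2^{-7}$. So a start is good with probability at least $\frac14\cdot2^{-7J}\cdot\frac12$, which exceeds $1/B$ for large $B$.

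From a good start, $s$ and $s'$ never flip, so $T_B\ge1$. An idle level at least doubles a positive count, so $T_{B-J}\ge32G$. Each further block of $G$ levels takes a count $T\ge32G$ to at least $2T-16G\ge3T/2$. Hence some $T_i$ is at least $(3/2)^{\lfloor(B-J)/G\rfloor}$. □

PROOF OF THEOREM 3.2(b). Let $Q$ be the sum of $B^4$ counters on disjoint sets of spins. Build its table with the polynomial of Proposition 4.1(i). Then $n=\Theta(B^5)$ and $r=O(B)$, so $N$ is polynomial in $B$.

Start from an anchored clustering whose spin rows are assigned uniformly at random. By Chebyshev's inequality, with probability $1-o(1)$, at least $B^3/2$ counters have good starts and $|m_0|<B^3$. Some good counter is then untouched by the first $|m_0|/2$ moves.

By Proposition 4.4(ii), each later flip in this counter increases $Q^*$. It therefore does not decrease $Q$, and since the counter has no ties, it increases $Q$. By Proposition 4.4(i), the counter must end at a local maximum. This takes $2^{\Omega(B/\log B)}\ge2^{N^c}$ moves, which proves the claim for 0/1 tables.

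For the count tables, replace the rows $u_1,\dots,u_M$ by their sum, and do the same with $u'_1,\dots,u'_M$. The total $N$ is unchanged. A random clustering separates the two new rows with probability $1/2$, independently of the spin rows. By Proposition 4.3, neither of them then ever moves. The spin rows have the same gains as before, so the same bound applies. □

## 5. THE MINI-BATCH ALGORITHM

The gains in the slow instances are exponentially small. We now show that collecting all but a small total gain is fast and parallel, with no assumption on the data.

We work in the multi-modal setting of [1, 2]. Each edge $e$ of an interaction graph joins two modalities and carries a count table with total $N_e\le N$. The objective is $O=\sum_ew_eI_e$, where $I_e$ is the mutual information between the clusterings at the ends of $e$. The weights are nonnegative and sum to 1.

There are $d$ modalities to be clustered, each into at most $k$ clusters, which may be empty. Every edge touches at least one of them, and any other modality stays fixed. The residual is measured in $O$ and summed over the points of all $d$ modalities.

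> **Input:** any initial clusterings, and an accuracy $\varepsilon\in(0,1]$
>
> **Initialization:**
> Set $\lambda=1+\ln(N+1)$, $\ \alpha=\dfrac{\varepsilon}{4(k+2)\lambda}$, and $T=\Big\lceil\dfrac{2d(1+\ln k)}{\alpha\varepsilon}\Big\rceil$.
> Draw the number of rounds uniformly from $\{0,\dots,T-1\}$.
>
> **Main loop.** In each round:
> 1. Choose one of the $d$ modalities uniformly at random.
> 2. Activate each of its points independently with probability $\alpha$.
> 3. For each active point, in parallel, find its best SCC move against the current counts.
> 4. Make all of these moves that are improving, simultaneously, and update the counts.
>
> **Output:** the final clusterings

**Algorithm 1:** Mini-batch SCC.

As in parallel IT-CC, the data stays in place, and the machines exchange only labels and counts. A round has no serial scan over points. By comparison, a DataLoom sweep has $k-1$ rounds, and in each of them some machine scans at least $2|X|/k$ points one after another.

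The main difficulty is that many points may rush into one small cluster and destroy each other's gains. We charge this loss to the growth of the logarithm of that cluster's mass.

**THEOREM 5.1.** *The output of Algorithm 1 has expected residual at most $\varepsilon$. The algorithm uses $O(\varepsilon^{-2}dk\log k\log N)$ rounds, and activates each point $O(\varepsilon^{-1}\log k)$ times in expectation.*

PROOF. We use one estimate repeatedly. Let $j\ge0$ be an integer with $S+j\le N+1$, and let $R\in[0,S]$ be random with $\mathbb ER\le\alpha S$. Since $\varphi_j$ is concave and nonnegative,

$$\mathbb E\,\varphi_j(S-R)\ge(1-\alpha)\varphi_j(S)\ge\varphi_j(S)-\alpha j\lambda.\tag{10}$$

Fix the current clusterings, the chosen modality, and an incident edge $e$. Let $A$ be the table of this modality against the clusters at the other end of $e$. For each point $x$ that would move if activated, let $\gamma_x$ be the gain (2) of its move in this table. It may be negative. Let $J_c$ and $R_c$ be the masses that enter and leave cluster $c$ in the round, and put

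$$\Gamma_c=\mathbb E\big[\varphi_1(A(c)+J_c)-\varphi_1(A(c))\big]\ge0.$$

To compute the change in $F$, first remove the moving points one by one, and then insert them one by one. Formula (1) is meaningful at every intermediate stage. Condition on $x$ being active and moving from $a$ to $b$. We compare its four actual terms with those in (2).

- **Column terms at removal.** Earlier removals have only lowered the counts of $a$. These terms are no worse than in (2).
- **Mass term at removal.** By (10), it falls by at most $\alpha\lambda\ell_x$ in expectation.
- **Column terms at insertion.** Earlier insertions only help. By (10), the removals from $b$ cost at most $\alpha\lambda\ell_x$ in expectation.
- **Mass term at insertion.** Removals only help. The mass inserted by other points is at most $J_b$, and is independent of the activation of $x$. Since $\varphi_{\ell}(s)=\sum_{i<\ell}\varphi_1(s+i)$ and $\varphi_1$ is concave, the expected cost is at most $\ell_x\Gamma_b$.

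Summing over $x$ and dividing by $N_e$ gives

$$\mathbb E\,\Delta I_e\ge\frac{\alpha}{N_e}\sum_x\gamma_x-2\alpha^2\lambda-\alpha\sum_c\Gamma_c.\tag{11}$$

Concavity also gives, for $S=A(c)$,

$$\varphi_1(S-R_c+J_c)-\varphi_1(S-R_c)\ge\varphi_1(S+J_c)-\varphi_1(S).$$

Together with (10), this yields

$$\mathbb E\,\Delta\varphi_1(A(c))\ge\Gamma_c-\alpha\lambda.\tag{12}$$

Define the potential

$$V=O+\alpha\sum_ew_e\sum_c\varphi_1(A_e(c)).$$

Here $c$ ranges over the clusters of those ends of $e$ that are being clustered, and $A_e(c)$ is the mass of $c$ in the table of $e$. Moves in one modality do not change the masses in another.

Add $\alpha$ times (12), for every $c$, to (11). The terms $\Gamma_c$ cancel. Now sum over the incident edges with weights $w_e$, and average over the choice of modality. Each edge is counted at most twice. Writing $\mathrm{Res}$ for the current residual, we obtain

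$$\mathbb E\,\Delta V\ge\frac\alpha d\big(\mathrm{Res}-2(k+2)\alpha\lambda\big)=\frac\alpha d\Big(\mathrm{Res}-\frac\varepsilon2\Big).$$

We have $0\le V\le\ln k+2\alpha k\lambda\le1+\ln k$. Summing over $T$ rounds therefore gives

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathrm{Res}_t\le\frac\varepsilon2+\frac{d(1+\ln k)}{\alpha T}\le\varepsilon.$$

The left side is the expected residual of the output. Each point is activated at most $\alpha T/d=O(\varepsilon^{-1}\log k)$ times in expectation. □

IT-CC has no such guarantee, since it stops with a constant residual in the example of [2, Proposition 3.2]. The dependence on $\varepsilon$ cannot be made polylogarithmic unless $\mathrm P\subseteq\mathrm{RNC}$, by Theorem 3.2(c).

## 6. CONCLUSION

The extra moves that distinguish SCC from IT-CC change the complexity of the problem, and their cost depends on the accuracy required. For fixed $k$, constant accuracy takes logarithmically many parallel rounds. Inverse-polynomial accuracy is P-hard. Exact convergence can take exponential time, and finding an exact optimum by any method is PLS-hard under the reductions of Theorem 3.2(a). A stopping tolerance is therefore necessary for a polynomial worst-case bound on SCC, even on 0/1 data. All of these statements concern local optimality, and none bounds the distance to the global optimum.

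Three questions remain open. First, we have not obtained a uniform polynomial-time PLS reduction. One would follow from a polynomial-time construction of $(r,D,H)$-polynomials with $D$ and $H$ polynomial in $r$. Second, our hard instances leave the columns unclustered, and we do not know whether hardness persists when the columns must be compressed substantially as well. Third, it would be useful to replace the factor $k$ in Theorem 5.1 by a power of $\log k$.
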